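# Sharp Discretization of the $(r|X_p)$-Medianoid Problem with Quality Criteria under Power and Exponential Distance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(r|X_p)$-medianoid problem with quality criteria is known to have a nodal solution when preferences are partially binary or proportional and the distance decay is concave. This theorem is extended to decay functions that are concave transforms of a convex reference function with log-concave derivative, such as $d^\beta$ with $\beta\ge1$ or $\exp(\lambda d)-1$. For every finite candidate set containing the nodes, a formula is given for a fraction of the revenue that can always be retained by moving the facilities to that set at unchanged quality levels. The fraction does not depend on the number of facilities, and it is the exact worst case on a class of networks that includes all trees. For the nodes and exponent $\beta$ it equals $\frac12+2^{-\beta}\sqrt{2^\beta-1}$, which is $1$ in the concave case and $0.933\ldots$ for quadratic decay. The best subdivision of an edge, fixed independently of the market data, is determined exactly for exponential decay and asymptotically, with its leading constant, for power decay.

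**Key Words:** Competitive location, medianoid, node optimality, Huff model.

**AMS subject classification:** 90B85.

## 1 Introduction

Since Hakimi (1964), network location problems have commonly been solved by first reducing the network to a finite set of candidates (see Hooker, Garfinkel and Chen (1991)). In the $(r|X_p)$-medianoid problem of Hakimi (1983), a firm opens $r$ facilities against $p$ existing ones. When quality is taken into account, a facility of attractiveness $a_j$ at distance $d_{vj}$ from node $v$ exerts the attraction

$$a_{vj}=\frac{a_j}{f_v(d_{vj})},$$

where $f_v$ is the distance decay function.

Node optimality under concavity was obtained by Hakimi (1990) for equally attractive facilities and by Peeters and Plastria (1998) for one new facility in the Huff model. Suárez-Vega, Santos-Peñate and Dorta-González (2004a, Propositions 4.2 and 5.1) proved it for $r$ facilities of variable attractiveness, with partially binary or proportional preferences and concave $f_v$. Related discretization results cover unessential goods (Suárez-Vega et al. (2004b)) and threshold-sensitive customers (Dorta-González and coauthors (2012)).

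Concavity excludes two classical specifications: $f(d)=d^\beta$ with $\beta>1$ (Huff (1964)) and $f(d)=\exp(\lambda d)$ (Hodgson (1981)). Without concavity, Huff problems on networks have been treated by global optimization (Blanquero et al. (2014, 2016)), which in the latter study handles up to four facilities, and by metaheuristics (Grohmann et al. (2017)). Worst-case errors have been studied for the aggregation of demand points (Francis and Lowe (1992)), and candidate grids for planar distance-decay models have been assessed numerically (He, Cheng and Dong (2026)). The worst-case loss caused by restricting the present model to the nodes, or to any other prescribed set, does not seem to have been determined.

This paper determines it when the $f_v$ are concave transforms of a reference function $\psi$ (Assumption 2.1). The main result, Propositions 4.3 and 4.4, associates a number $\rho(C)$ with each finite set $C$ containing the nodes. Under partially binary or proportional preferences, every solution can be moved to $C$ at the same cost while keeping at least the fraction $\rho(C)$ of its revenue. This holds on every network. The fraction cannot be increased if no edge lies on a cycle shorter than three times its own length. There are three main consequences.

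1. For $\psi(d)=d^\beta$, the nodes give $\rho=\frac12+2^{-\beta}\sqrt{2^\beta-1}$. The case $\beta=1$ is the theorem of Suárez-Vega et al. (2004a).
2. For $\psi(d)=\exp(\lambda d)-1$, a set whose longest gap is $\Lambda$ gives $\rho=\frac12\left(1+1/\cosh(\lambda\Lambda/4)\right)$.
3. For $\psi(d)=d^\beta$ with $\beta>1$, the best subdivision of the edges into $k$ segments gives $1-\rho\sim\Gamma_\beta^2/k^2$, with an explicit constant $\Gamma_\beta$.

None of these quantities depends on $r$, $p$, the demands or the number of nodes.

Section 2 sets out the model. Section 3 contains a short complement on binary preferences. The main result is proved in section 4, and the first two consequences in section 5. Section 6 deals with the best placement of the candidates, and section 7 concludes.

## 2 The model

Let $N(V,E)$ be a connected network with positive edge lengths, demands $w(v)\ge0$ and shortest path distance $d$. An edge $e=[u_1,u_2]$ of length $l$ is identified with $[0,l]$, so that

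$$d(v,t)=\min\{d(v,u_1)+t,\ d(v,u_2)+l-t\},\qquad v\in V,\ t\in[0,l].$$

The decay functions $f_v:[0,\infty)\to(0,\infty)$ are non-decreasing. The new facilities have locations $Y=(y_1,\dots,y_r)\in N^r$ and attractiveness levels $A=(a_1,\dots,a_r)\in[I,S]^r$, where $0<I<S$. Put

$$U_v(Y,A)=\max_j\frac{a_j}{f_v(d(v,y_j))}\qquad\text{or}\qquad U_v(Y,A)=\sum_j\frac{a_j}{f_v(d(v,y_j))}.$$

The maximum is used for binary and partially binary preferences, and the sum for proportional preferences. Let $K_v>0$ be the same expression for the $p\ge1$ existing facilities.

With binary preferences, the entrant obtains $w(v)$ if $U_v(Y,A)>K_v$, and nothing from $v$ otherwise. With the other two rules its revenue is

$$REV(Y,A)=\sum_{v\in V}w(v)\frac{U_v(Y,A)}{U_v(Y,A)+K_v}.$$

The profit $W(Y,A)$ is the revenue minus $\sum_jF(a_j)$, where $F$ is a positive, continuous and non-decreasing cost function. A *medianoid* is a pair $(Y,A)$ of maximum profit.

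**Definition 2.1.** A *reference function* is a continuously differentiable function $\psi$ on $[0,\infty)$ such that $\psi(0)=0$ and $\psi'$ is positive, non-decreasing and log-concave on $(0,\infty)$.

Examples are $d^\beta$, $\exp(\lambda d)-1$ and $d^\beta\exp(\lambda d)$, with $\beta\ge1$ and $\lambda>0$. For every reference function and every $D\ge0$,

$$\tau\mapsto\psi\big(D+\psi^{-1}(\tau)\big)\quad\text{is increasing and concave on }[0,\infty).\tag{2.1}$$

Indeed, its derivative at $\tau=\psi(t)>0$ is $\psi'(D+t)/\psi'(t)$, which is non-increasing in $t$ by log-concavity.

**Assumption 2.1.** There is a reference function $\psi$ such that $f_v=\varphi_v\circ\psi$ for all $v\in V$, where each $\varphi_v:[0,\infty)\to(0,\infty)$ is concave and non-decreasing.

For $\psi(d)=d$ this is the assumption of Suárez-Vega et al. (2004a). For $\psi(d)=d^\beta$ it allows $f_v(d)=\eta_v+d^{\beta_v}$ and, by (2.1), $f_v(d)=(\eta_v+d)^{\beta_v}$, with $\eta_v>0$ and $0<\beta_v\le\beta$. For $\psi(d)=\exp(\lambda d)-1$ it allows $f_v(d)=\exp(\lambda_vd)$ with $0<\lambda_v\le\lambda$.

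## 3 Binary preferences

The binary candidate sets of Suárez-Vega et al. (2004a) depend on the attractiveness levels, and Suárez-Vega et al. (2014) treat the joint problem by branch and bound. The dependence can be removed by the crossing-point argument for center problems (Kariv and Hakimi (1979)). Similar reasoning is used by Plastria and Carrizosa (2004) in the plane and by Berman et al. (2009) for variable covering radii. The adaptation is recorded so that all three rules are covered. It does not use Assumption 2.1.

Let the $f_v$ be continuous. On an edge $[u_1,u_2]$ put

$$g_v(t)=K_vf_v(d(v,u_1)+t),\qquad \bar g_v(t)=K_vf_v(d(v,u_2)+l-t).$$

Let $z_{vv'}$ be the least $t\in[0,l]$ with $g_v(t)\ge\bar g_{v'}(t)$, or $l$ if there is none. Let $C_0$ consist of the nodes and all these points, so that $|C_0|\le|V|+|V|^2|E|$.

**Proposition 3.1.** *Let preferences be binary and the $f_v$ continuous. For every $(Y,A)$ there is $Z\in C_0^r$ such that $(Z,A)$ captures every node captured by $(Y,A)$.*

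*Proof.* A facility of level $a$ at $y\in[0,l]$ captures $T_1\cup T_2$, where $T_1=\{v:g_v(y)<a\}$ and $T_2=\{v:\bar g_v(y)<a\}$. If $T_2$ is empty, move it to $0$. If $T_1$ is empty, move it to $l$. Otherwise let

$$g=\max_{v\in T_1}g_v,\qquad\bar g=\max_{v\in T_2}\bar g_v,\qquad z=\min_{v\in T_1}\max_{v'\in T_2}z_{vv'}\in C_0.$$

For $t<l$, the inequality $g(t)\ge\bar g(t)$ holds exactly when $t\ge z$. If $z<y$, then $\bar g(z)\le g(z)\le g(y)<a$. If $z>y$, continuity gives $g(z)\le\bar g(z)\le\bar g(y)<a$. Hence the facility captures $T_1\cup T_2$ from $z$. □

## 4 Partially binary and proportional preferences

From now on, preferences are partially binary or proportional, and each statement applies to both rules. A *candidate set* is a finite set $C$ with $V\subseteq C\subset N$. Write $C_e=C\cap e$.

**Definition 4.1.** For an edge $e$ of length $l$ and $\alpha_1,\alpha_2>0$, let

$$H(t)=\big(\alpha_1+\psi(t)\big)\big(\alpha_2+\psi(l-t)\big).$$

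Put

$$\gamma_e(C)=\inf_{\alpha_1,\alpha_2>0}\sqrt{\frac{\min_{t\in[0,l]}H(t)}{\min_{t\in C_e}H(t)}},\qquad\rho(C)=\frac{1+\min_{e\in E}\gamma_e(C)}2.$$

The problem is reduced first to one facility and then to two customers. The first reduction uses Jensen's inequality as in the separable surrogates of De Pierro (1995).

**Proposition 4.1.** *Given $(Y,A)$, there are functions $R_1,\dots,R_r$ on $N$, each of the form*

$$R(z)=\sum_{v\in V}\frac{\omega_v}{1+c_vf_v(d(v,z))},\qquad\omega_v\ge0,\ c_v>0,\tag{4.1}$$

*such that $REV(Z,A)\ge\sum_jR_j(z_j)$ for all $Z\in N^r$, with equality for $Z=Y$.*

*Proof.* Write $U_v=U_v(Y,A)$. In the proportional case, let $\theta_{vj}=a_j/(U_vf_v(d(v,y_j)))$. In the partially binary case, let $\theta_{vj}=1$ for one index attaining the maximum in $U_v$, and $\theta_{vj}=0$ for the others. In both cases $\sum_j\theta_{vj}=1$ and

$$U_v(Z,A)\ge\sum_j\theta_{vj}\,U_v\frac{f_v(d(v,y_j))}{f_v(d(v,z_j))}.$$

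The function $u\mapsto u/(u+K_v)$ is increasing and concave. Hence

$$\frac{U_v(Z,A)}{U_v(Z,A)+K_v}\ge\sum_j\frac{\theta_{vj}}{1+c_{vj}f_v(d(v,z_j))},\qquad c_{vj}=\frac{K_v}{U_vf_v(d(v,y_j))},$$

with equality for $Z=Y$. Multiply by $w(v)$ and sum over $v$. □

**Proposition 4.2.** *Under Assumption 2.1, let $R$ have the form (4.1) and let $y$ be an interior point of an edge $[0,l]$. There are $\omega_1,\omega_2,c_1,c_2\ge0$ such that the functions*

$$P_1(t)=\frac{\omega_1}{1+c_1\psi(t)},\qquad P_2(t)=\frac{\omega_2}{1+c_2\psi(l-t)}\tag{4.2}$$

*satisfy $R\ge P_1+P_2$ on the edge, with equality at $y$.*

*Proof.* Let $V_1=\{v:d(v,y)=d(v,u_1)+y\}$. For $v\in V_1$, by (2.1), the quantity $1+c_vf_v(d(v,u_1)+t)$ is a positive, non-decreasing and concave function of $\psi(t)$. Take a supporting line at $\psi(y)>0$. Since $d(v,t)\le d(v,u_1)+t$, this gives

$$1+c_vf_v(d(v,t))\le L_v(t)=L_v(0)+B_v\psi(t),\qquad L_v(0)>0,\ B_v\ge0,$$

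with equality at $y$. Put $\pi_v=\omega_v/L_v(y)$. If $\sum_{V_1}\pi_v=0$, take $P_1=0$. Otherwise the Cauchy–Schwarz inequality gives

$$\sum_{v\in V_1}\frac{\omega_v}{L_v(t)}=\sum_{v\in V_1}\pi_v\frac{L_v(y)}{L_v(t)}\ge\frac{\big(\sum_{V_1}\pi_v\big)^2}{\sum_{V_1}\pi_vL_v(t)/L_v(y)},$$

again with equality at $y$. The last expression has the form $P_1(t)$. The remaining nodes reach $y$ through $u_2$ and give $P_2$ in the same way. □

**Proposition 4.3.** *Under Assumption 2.1, let $C$ be a candidate set. For every $(Y,A)$ there is $Z\in C^r$ such that*

$$REV(Z,A)\ge\rho(C)\,REV(Y,A).$$

*Consequently, $W(Z,A)\ge W(Y,A)-(1-\rho(C))\,REV(Y,A)$.*

*Proof.* By Proposition 4.1, it suffices to find for each $j$ a point $z_j\in C$ with $R_j(z_j)\ge\rho(C)R_j(y_j)$. A facility at a node is left in place. Let $y=y_j$ be interior to an edge $e$, and take $P_1,P_2$ from Proposition 4.2. Put $P^*=\max_{C_e}(P_1+P_2)$. It is enough to show that $P^*\ge\rho(C)(P_1(y)+P_2(y))$.

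If $\omega_1c_1=0$ or $\omega_2c_2=0$, then $P_1+P_2$ is monotone, and an end of the edge is as good as $y$. Suppose therefore that all four parameters are positive. As $0,l\in C_e$, it follows that $P^*>\omega_1$ and $P^*>\omega_2$. Define $\xi_i=P^*/P_i-1$. Then $\xi_1$ is an affine function of $\psi(t)$ with positive coefficients, and $\xi_2$ is such a function of $\psi(l-t)$. Thus $\xi_1\xi_2$ is a positive multiple of one of the functions $H$. Moreover,

$$\frac{P_1+P_2}{P^*}=\frac1{1+\xi_1}+\frac1{1+\xi_2}=1+\frac{1-\xi_1\xi_2}{(1+\xi_1)(1+\xi_2)}.\tag{4.3}$$

The left side is at most $1$ on $C_e$, so $\xi_1\xi_2\ge1$ there. By Definition 4.1, the number $\zeta=\sqrt{\xi_1(y)\xi_2(y)}$ is at least $\gamma_e(C)$.

If $\zeta\ge1$, then (4.3) is at most $1$ at $y$. If $\zeta<1$, the inequality $(1+\xi_1(y))(1+\xi_2(y))\ge(1+\zeta)^2$ gives

$$\frac{P_1(y)+P_2(y)}{P^*}\le1+\frac{1-\zeta^2}{(1+\zeta)^2}=\frac2{1+\zeta}\le\frac1{\rho(C)}.$$

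The statement on profits follows because the cost is unchanged. □

Huff's original function $d^\beta$ vanishes at $0$. If its revenue is defined as the limit for $\eta+d^\beta$ as $\eta\to0$, the proposition still holds, because $C^r$ is finite and one $Z$ serves along a sequence $\eta\to0$.

The next result shows that $\rho(C)$ is exact. Its condition on cycles holds in every tree and in every simple network with equal edge lengths.

**Proposition 4.4.** *Let $\psi$ be a reference function, $C$ a candidate set and $\delta>0$. Let $e$ be an edge minimizing $\gamma_e(C)$, and let $l$ be its length.*

*(i) If $e$ lies on no cycle of length less than $3l$, there is an instance on $N$ with $r=1$, $p=2$ and $f_v=\eta+\psi$ for some $\eta>0$, in which*

$$\max_{Z\in C^r,\,A}REV(Z,A)\le(\rho(C)+\delta)\max_{Y\in N^r,\,A}REV(Y,A).$$

*(ii) For every $r$, the same bound holds in an instance on a path formed by $r$ copies of $e$, each carrying $C_e$, joined by long edges carrying arbitrary candidates.*

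*Proof.* (i) Choose $\alpha_1,\alpha_2$ and a minimizer $y$ of $H$ so that $\zeta=\sqrt{H(y)/\min_{C_e}H}<\gamma_e(C)+\delta$. Put

$$\xi_1(t)=\zeta\,\frac{\alpha_1+\psi(t)}{\alpha_1+\psi(y)},\qquad\xi_2(t)=\zeta\,\frac{\alpha_2+\psi(l-t)}{\alpha_2+\psi(l-y)},\qquad P_i=\frac1{1+\xi_i}.$$

The functions $P_i$ have the form (4.2) with positive parameters. Since $\xi_1\xi_2=H/\min_{C_e}H$, the second equality in (4.3) gives $P_1+P_2\le1$ on $C_e$. On the other hand, $P_1(y)+P_2(y)=2/(1+\zeta)$.

For $i=1,2$, give the end $u_i$ of $e$ the demand $\omega_i$ and an existing facility of level $\eta c_i$. All other demands are zero. Take $S=1$ and $I=\eta\min\{c_1,c_2\}$, with $\eta$ small. Revenue is largest at level $1$. As $\eta\to0$, $K_{u_i}\to c_i$ under both rules, so the revenue of a facility of level $1$ converges to $P_1+P_2$ uniformly on $e$.

A point outside $e$ is at distance at least $l$ from $u_1$ or from $u_2$, since otherwise $e$ would lie on a cycle shorter than $3l$. Such a point is no better than the opposite end of $e$ for either customer. Therefore the upper limit, as $\eta\to0$, of the ratio of the two maxima is at most $(1+\zeta)/2<\rho(C)+\delta/2$.

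(ii) Put the same data on each copy. Let the lengths of the joining edges tend to infinity, and then let $\eta\to0$. Since $\psi$ is unbounded, a single facility at a candidate point earns at most $1+o(1)$. This includes points on a joining edge, which are dominated by a node for the nearest copy and are far from all other copies. As $u\mapsto u/(u+K_v)$ is increasing and subadditive, $r$ facilities at candidate points earn at most $r+o(1)$. One facility at each copy of $y$ earns at least $2r/(1+\zeta)-o(1)$ in total. □

When $\rho(C)+\delta<1$, a constant cost $F$ can be chosen in these instances so that the optimal profit is positive while every solution in $C$ makes a loss. This is why the error in Proposition 4.3 is measured against revenue.

## 5 Power and exponential decay

Let $x<x'$ be consecutive points of $C_e$, let $t\in[x,x']$, and put

$$s_1=\frac{\psi(t)-\psi(x)}{\psi(x')-\psi(x)},\qquad s_2=\frac{\psi(l-t)-\psi(l-x')}{\psi(l-x)-\psi(l-x')}.$$

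The two factors of $H(t)$ are convex combinations of their values at $x$ and $x'$, with weights $(1-s_1,s_1)$ and $(s_2,1-s_2)$ respectively. By the Cauchy–Schwarz inequality,

$$\sqrt{H(t)}\ge\Big(\sqrt{(1-s_1)s_2}+\sqrt{s_1(1-s_2)}\Big)\sqrt{\min\{H(x),H(x')\}}.\tag{5.1}$$

**Proposition 5.1.** *If $\psi(d)=d^\beta$ with $\beta\ge1$, then*

$$\rho(V)=\frac12+\frac{\sqrt{2^\beta-1}}{2^\beta}.$$

*Proof.* By homogeneity, take $l=1$. Then $s_1=t^\beta$ and $s_2=(1-t)^\beta$, and the bracket in (5.1) is $\sin\theta(t)$, where

$$\theta(t)=\arcsin t^{\beta/2}+\arcsin(1-t)^{\beta/2}.$$

For $0<t\le1/2$,

$$\theta'(t)=\frac\beta2\Big[\big(t^{2-\beta}-t^2\big)^{-1/2}-\big((1-t)^{2-\beta}-(1-t)^2\big)^{-1/2}\Big].$$

Thus $\theta'(t)\le0$ is equivalent to $(1-t)^{2-\beta}-t^{2-\beta}\le1-2t$. For $\beta\ge2$, the left side is non-positive. For $1\le\beta<2$, it is convex on $[0,1/2]$ and agrees with the right side at both ends. The inequality therefore holds in both cases.

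As $\theta(0)=\pi/2$ and $\theta(t)=\theta(1-t)$, the function $\sin\theta$ is least at $1/2$. With $s=2^{-\beta}$, this gives $\gamma_e(V)\ge2\sqrt{s(1-s)}$.

For $\beta=1$ this bound equals $1$ and is exact. For $\beta>1$, the choice $\alpha_1=\alpha_2=s/(1-2s)$ gives $H(0)=H(1)$ and $H(1/2)/H(0)=4s(1-s)$. Hence $\gamma_e(V)=2\sqrt{s(1-s)}$ for every edge. □

Some values are shown in table 1. At $\beta=1$, Propositions 4.3 and 5.1 give the existence of a nodal medianoid for concave decay.

| $\beta$ | 1 | 1.5 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho(V)$ | 1 | 0.978 | 0.933 | 0.831 | 0.742 | 0.5 |

Table 1: *Worst-case fraction of the revenue retained at the nodes (rounded).*

**Proposition 5.2.** *Let $\psi(d)=\exp(\lambda d)-1$ with $\lambda>0$, and let $\Lambda$ be the length of the longest segment into which $C$ divides the edges. Then*

$$\rho(C)=\frac12\left(1+\frac1{\cosh(\lambda\Lambda/4)}\right).$$

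*Proof.* Put $Q=\exp(\lambda(x'-x))$ and $q=\exp(\lambda(t-x))$. Then $s_1=(q-1)/(Q-1)$, $s_2=(1-s_1)/q$ and $1-s_2=Qs_1/q$. The bracket in (5.1) equals

$$\frac{1-s_1+s_1\sqrt Q}{\sqrt q}=\frac{\sqrt Q+q}{(\sqrt Q+1)\sqrt q}\ge\frac{2Q^{1/4}}{\sqrt Q+1}=\frac1{\cosh(\lambda(x'-x)/4)}.$$

Conversely, let $y$ be the midpoint of a longest segment. For $\alpha_1=1+\exp(\lambda y)$ and $\alpha_2=1+\exp(\lambda(l-y))$, the function $H(t)$ is proportional to $\cosh^2(\lambda(t-y)/2)$. The nearest candidates are at distance $\Lambda/2$ from $y$, so the bound is attained. □

Equal spacing is therefore optimal for exponential decay. For $0<\varepsilon<1/2$, the inequality $\rho(C)\ge1-\varepsilon$ holds exactly when $\Lambda\le(4/\lambda)\operatorname{arcosh}\big(1/(1-2\varepsilon)\big)$.

Some loss at the nodes is unavoidable for every continuous decay function that is not concave.

**Proposition 5.3.** *Let $f$ be positive, continuous, non-decreasing and not concave. There is an instance on a tree, with $r=p=1$ and all $f_v=f$, that has no nodal medianoid.*

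*Proof.* By continuity there are $D,l>0$ with $2f(D+l/2)<f(D)+f(D+l)$. Attach $n$ leaves to each end of an edge of length $l$, using edges of length $D$. Give each leaf demand $1/n$, and the other two nodes demand $0$. Put a competitor of level $I$ at the midpoint, and let $S=1$ and $F$ be constant. All leaves have $K_v=K=I/f(D+l/2)$.

The revenue of a facility of level $1$ at $z$ is $2-K\Sigma(z)+O(K^2)$, where $\Sigma(z)=\sum_vw(v)f(d(v,z))$. At the midpoint, $\Sigma=2f(D+l/2)$. At every node, $\Sigma\ge(1-1/n)f(D)+f(D+l)$. Taking $n$ large and then $I$ small makes the midpoint strictly better than every node. □

## 6 Resolution of the candidate placement problem

In this section $\psi(d)=d^\beta$ with $\beta>1$, and $b=\beta-1$. By homogeneity it suffices to consider one edge $[0,1]$. Put

$$\Delta(C)=\sup_{\alpha_1,\alpha_2>0}\Big(\min_C\ln H-\min_{[0,1]}\ln H\Big),$$

so that

$$1-\rho(C)=\tfrac12\big(1-\exp(-\Delta(C)/2)\big)\le\Delta(C)/4.\tag{6.1}$$

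For $0<x<1$ define

$$\kappa(x)=\frac b{x(1-x)},\qquad\mu(x)=\frac{\psi'(1-x)-\psi'(x)}{\psi(1-x)-\psi(x)},$$

with $\mu(1/2)=2b$ by continuity, and

$$h_{x,m}(t)=\ln\Big(1+m\frac{\psi(t)-\psi(x)}{\psi'(x)}\Big)+\ln\Big(1+m\frac{\psi(1-t)-\psi(1-x)}{\psi'(1-x)}\Big).$$

Differentiation in $t$ gives

$$h_{x,m}(x)=h'_{x,m}(x)=0,\qquad h''_{x,m}(x)=m\big(\kappa(x)-2m\big).\tag{6.2}$$

The first step is to describe the functions $H$ that have a given global minimizer.

**Proposition 6.1.** *(i) Every minimizer $x$ of a function $H$ on $[0,1]$ is interior, and $\ln(H/H(x))=h_{x,m}$ for some $0<m\le\mu(x)$.*

*(ii) If $0<x<1$ and $0<m\le\mu(x)$, then $h_{x,m}=\ln(H/H(x))$ for some $\alpha_1,\alpha_2>0$. If $m<\mu(x)$, then $h_{x,m}(t)>0$ for all $t\ne x$.*

*Proof.* (i) The minimizer is interior because $H'(0)<0<H'(1)$. The equation $H'(x)=0$ says that, for some $m>0$,

$$\alpha_1=\frac{\psi'(x)}m-\psi(x),\qquad\alpha_2=\frac{\psi'(1-x)}m-\psi(1-x).\tag{6.3}$$

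It follows that $\ln(H/H(x))=h_{x,m}$. If $x=1/2$, then (6.2) gives $m\le\kappa(1/2)/2=\mu(1/2)$. Otherwise suppose by symmetry that $x<1/2$. From

$$0\le H(1-x)-H(x)=(\alpha_2-\alpha_1)\big(\psi(1-x)-\psi(x)\big)$$

it follows that $\alpha_2\ge\alpha_1$. By (6.3), this is $m\le\mu(x)$.

(ii) Suppose by symmetry that $x\le1/2$. Let $q(t)$ be the mean of $bs^{-\beta}$ over $s\in[t,1-t]$, with $q(1/2)=b2^\beta$. By convexity of $s^{-\beta}$, $q$ is non-increasing on $(0,1/2]$. For $\alpha_1=\alpha_2=1/q(x)$, the function $H$ is symmetric about $1/2$ and

$$H'(t)=\beta\,\big(t(1-t)\big)^b(1-2t)\Big(1-\frac{q(t)}{q(x)}\Big),\qquad0<t\le\tfrac12.$$

Hence $x$ minimizes $H$. The corresponding parameter in (6.3) is $m=\mu(x)$: this follows from $\alpha_1=\alpha_2$ if $x<1/2$, and by substitution if $x=1/2$. Thus $h_{x,\mu(x)}\ge0$.

For smaller $m>0$, the numbers (6.3) increase and so remain positive. For $t\ne x$, the function $m\mapsto h_{x,m}(t)$ is strictly concave on $[0,\mu(x)]$. It vanishes at $0$ and is non-negative at $\mu(x)$, so it is positive in between. □

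For $x<1/2$, Chebyshev's integral inequality and the Cauchy–Schwarz inequality give

$$\mu(x)=b\,\frac{\int_x^{1-x}s^b\,s^{-1}\,ds}{\int_x^{1-x}s^b\,ds}\le\frac b{1-2x}\int_x^{1-x}\frac{ds}s\le\frac b{\sqrt{x(1-x)}}.\tag{6.4}$$

By symmetry and continuity, the resulting bound holds on all of $(0,1)$. It leads to an explicit candidate set, the same for all $\beta$.

**Proposition 6.2.** *Let $k\ge2$ be even, and let $C$ consist of the points $t_i=\frac12(2i/k)^4$ and $1-t_i$ for $0\le i\le k/2$. Then $\Delta(C)\le72b^2/k^2$, and therefore*

$$\rho(C)\ge1-\frac{18(\beta-1)^2}{k^2}.$$

*Proof.* Let $x$ minimize $H$, and suppose by symmetry that $x\le1/2$. Write $\ln(H/H(x))=h_{x,m}$. By Proposition 6.1 and (6.4), $m\le b\sqrt{2/x}$.

Put $G_i(s)=\beta s^b/(\alpha_i+s^\beta)$. Then $h'_{x,m}(s)=G_1(s)-G_2(1-s)$ and $G_1(x)=G_2(1-x)=m$. For $0<s\le x$,

$$G_1(s)\ge m(s/x)^b\ge m-mb\ln(x/s).$$

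For $u\ge1/2$, one has $G_2'(u)=G_2(u)\big(b/u-G_2(u)\big)\le b^2/(4u^2)\le b^2$. Hence

$$G_2(1-s)\le m+b^2(x-s).$$

Let $0\le t\le x$. Integrating these two bounds over $[t,x]$ and using $\int_t^x\ln(x/s)\,ds\le(x-t)^2/x$ gives

$$h_{x,m}(t)\le b^2(x-t)^2\Big(\frac12+\sqrt2\,x^{-3/2}\Big).$$

Write $x=u^4/2$ with $0<u\le1$, and let $t$ be the largest $t_i\le x$. Then $x-t\le4u^3/k$, so

$$h_{x,m}(t)\le\frac{16b^2u^6}{k^2}\Big(\frac12+\frac4{u^6}\Big)\le\frac{72b^2}{k^2}.$$

The bound on $\rho(C)$ follows from (6.1). □

Let $\varepsilon_k$ be the infimum of $1-\rho(C)$ over all subdivisions of the edge into at most $k$ segments. Put

$$m^*(x)=\min\{\mu(x),\kappa(x)/4\},\qquad M(x)=m^*(x)\big(\kappa(x)-2m^*(x)\big).$$

Thus $M(x)$ is the maximum of $m(\kappa(x)-2m)$ over $0\le m\le\mu(x)$. The next proof spaces the points according to the density $\sqrt M$, following the equidistribution principle of polygonal approximation (McClure and Vitale (1975)).

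**Proposition 6.3.** *For every $\beta>1$,*

$$\lim_{k\to\infty}k^2\varepsilon_k=\Gamma_\beta^2,\qquad\text{where}\quad\Gamma_\beta=\int_0^1\sqrt{\frac{M(x)}{32}}\;dx\in(0,\infty).$$

*In particular, $\Gamma_2=\frac14\big(\sqrt2+\ln(1+\sqrt2)\big)\approx0.574$.*

*Proof.* The function $M$ is positive and continuous on $(0,1)$. By (6.4), $\sqrt M\le\sqrt{\mu\kappa}\le b\,(x(1-x))^{-3/4}$, which is integrable. Put $\Phi(t)=\int_0^t\sqrt M$ and $J=\Phi(1)$. Let $\Delta_k$ be the infimum of $\Delta(C)$ over candidate sets with $|C|\le k+1$. By the equality in (6.1), it suffices to prove that $k^2\Delta_k\to J^2/8$.

Fix $0<\eta<1/2$. Consider the compact set given by $\eta\le x\le1-\eta$, $0\le m\le\mu(x)$ and $0\le t\le1$. On this set the arguments of the logarithms in $h_{x,m}(t)$ are positive, by Proposition 6.1(ii). Hence $h_{x,m}(t)$ is jointly continuous there, and its third derivative in $t$ is bounded for $\eta/2\le t\le1-\eta/2$. Consequently, as $t-x\to0$,

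$$\begin{aligned}h_{x,m}(t)&=\tfrac12m(\kappa(x)-2m)(t-x)^2+O(|t-x|^3),\\(\Phi(t)-\Phi(x))^2&=(1+o(1))\,M(x)(t-x)^2,\end{aligned}\tag{6.5}$$

uniformly in these $x$ and $m$.

*Upper bound.* Fix an even integer $B>0$, independent of $\eta$, with $72b^2/B^2\le J^2/8$. Let $C$ contain the points $\Phi^{-1}(iJ/n)$ for $0\le i\le n$. Add those points of Proposition 6.2, for $Bn$ segments, that lie in $[0,\eta]\cup[1-\eta,1]$. Then

$$|C|\le1+n\big(1+B(2\eta)^{1/4}\big).$$

Consider a function $H$ with minimizer $x$ and parameter $m$. If $x\in[\eta,1-\eta]$, some $t\in C$ satisfies $|\Phi(t)-\Phi(x)|\le J/(2n)$. Then (6.5) gives $h_{x,m}(t)\le(1+o(1))J^2/(8n^2)$, uniformly as $n\to\infty$. If $x\notin[\eta,1-\eta]$, the point $t$ chosen in the proof of Proposition 6.2 belongs to $C$, and $h_{x,m}(t)\le J^2/(8n^2)$. Therefore

$$\limsup_{k\to\infty}k^2\Delta_k\le\big(1+B(2\eta)^{1/4}\big)^2J^2/8.$$

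Now let $\eta\to0$.

*Lower bound.* Fix $0<\sigma<1$. For $x\in[\eta,1-\eta]$ take $m=\sigma m^*(x)$, so that $0<m<\mu(x)$ and $m(\kappa(x)-2m)\ge\sigma M(x)$. By (6.5), there is $\delta_0>0$ such that

$$h_{x,m}(t)\ge\tfrac12\sigma^2(\Phi(t)-\Phi(x))^2\qquad\text{whenever }|t-x|<\delta_0.$$

By Proposition 6.1(ii) and compactness, there is $\delta_1>0$ such that $h_{x,m}(t)\ge\delta_1$ whenever $|t-x|\ge\delta_0$.

Suppose that $|C|\le k+1$ and $\Delta(C)<\delta_1$. For each such $x$, some $t\in C$ has $h_{x,m}(t)\le\Delta(C)$, and so $|\Phi(t)-\Phi(x)|\le\sqrt{2\Delta(C)}/\sigma$. The intervals of this radius centered at the points of $\Phi(C)$ thus cover $[\Phi(\eta),\Phi(1-\eta)]$. Hence

$$(k+1)\sqrt{8\Delta(C)}\ge\sigma\big(\Phi(1-\eta)-\Phi(\eta)\big).$$

Letting $k\to\infty$, and then $\sigma\to1$ and $\eta\to0$, gives $\liminf k^2\Delta_k\ge J^2/8$.

*The case $\beta=2$.* Here $\mu\equiv2$. Where $x(1-x)\ge1/8$, the integrand defining $\Gamma_2$ is $1/(16x(1-x))$, which contributes $\frac14\ln(1+\sqrt2)$. Elsewhere it is $|1-2x|/(4\sqrt{x(1-x)})$, which contributes $\sqrt2/4$. □

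## 7 Conclusions

For partially binary and proportional preferences, node optimality under concave decay is the case $\rho=1$ of a general formula, valid under Assumption 2.1 for any candidate set and any number of facilities. With quadratic decay, the nodes retain at least the fraction $(2+\sqrt3)/4$ of the revenue. For a fixed exponent $\beta>1$, a relative revenue loss of at most $\varepsilon$ is guaranteed with $(\Gamma_\beta+o(1))/\sqrt\varepsilon$ segments per edge as $\varepsilon\to0$, and on trees this number cannot be reduced. The attractiveness levels are never altered, so the guarantees also hold under a budget on attractiveness. An exact method for the discrete problem on $C$ therefore solves the network problem within the error of Proposition 4.3.

The lower bounds concern candidate sets chosen before the demands and the competitors are known. A set adapted to one instance may do better. Two questions remain open: the exact worst case on a given network whose critical edges lie on short cycles, and the corresponding formula for unessential demand.

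## References

Berman O., Drezner Z., Krass D. and Wesolowsky G.O. (2009). The Variable Radius Covering Problem. *European Journal of Operational Research* 196, 516-525.

Blanquero R., Carrizosa E., Nogales-Gómez A. and Plastria F. (2014). Single-Facility Huff Location Problems on Networks. *Annals of Operations Research* 222, 175-195.

Blanquero R., Carrizosa E., G.-Tóth B. and Nogales-Gómez A. (2016). p-Facility Huff Location Problem on Networks. *European Journal of Operational Research* 255, 34-42.

De Pierro A.R. (1995). A Modified Expectation Maximization Algorithm for Penalized Likelihood Estimation in Emission Tomography. *IEEE Transactions on Medical Imaging* 14, 132-137.

Dorta-González P. and coauthors (2012). Competitive Location in Networks with Threshold-Sensitive Customer Behaviour. *Optimization Online*, https://optimization-online.org/2012/02/3375/.

Francis R.L. and Lowe T.J. (1992). On Worst-Case Aggregation Analysis for Network Location Problems. *Annals of Operations Research* 40, 229-246.

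Grohmann S., Urošević D., Carrizosa E. and Mladenović N. (2017). Solving Multifacility Huff Location Models on Networks Using Metaheuristic and Exact Approaches. *Computers and Operations Research* 78, 537-546.

Hakimi S.L. (1964). Optimum Locations of Switching Centers and the Absolute Centers and Medians of a Graph. *Operations Research* 12, 450-459.

Hakimi S.L. (1983). On Locating New Facilities in a Competitive Environment. *European Journal of Operational Research* 12, 29-35.

Hakimi S.L. (1990). Locations with Spatial Interactions: Competitive Locations and Games. In: Mirchandani P.B. and Francis R.L. (eds.), *Discrete Location Theory*. John Wiley, 439-478.

He Z., Cheng T.C.E. and Dong J. (2026). When Is Heterogeneous Distance-Decay Facility Location Tractable? A Structural Classification, Exact Methods, and a Real-World Study. arXiv:2607.16764.

Hodgson M.J. (1981). A Location-Allocation Model Maximizing Consumers' Welfare. *Regional Studies* 15, 493-506.

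Hooker J.N., Garfinkel R.S. and Chen C.K. (1991). Finite Dominating Sets for Network Location Problems. *Operations Research* 39, 100-118.

Huff D.L. (1964). Defining and Estimating a Trading Area. *Journal of Marketing* 28, 34-38.

Kariv O. and Hakimi S.L. (1979). An Algorithmic Approach to Network Location Problems. I: The p-Centers. *SIAM Journal on Applied Mathematics* 37, 513-538.

McClure D.E. and Vitale R.A. (1975). Polygonal Approximation of Plane Convex Bodies. *Journal of Mathematical Analysis and Applications* 51, 326-358.

Peeters P.H. and Plastria F. (1998). Discretization Results for the Huff and Pareto-Huff Competitive Location Models on Networks. *Top* 6, 247-260.

Plastria F. and Carrizosa E. (2004). Optimal Location and Design of a Competitive Facility. *Mathematical Programming* 100, 247-265.

Suárez-Vega R., Santos-Peñate D.R. and Dorta-González P. (2004a). Discretization and Resolution of the $(r|X_p)$-Medianoid Problem Involving Quality Criteria. *Top* 12, 111-133.

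Suárez-Vega R., Santos-Peñate D.R. and Dorta-González P. (2004b). Competitive Multifacility Location on Networks: The $(r|X_p)$-Medianoid Problem. *Journal of Regional Science* 44, 569-588.

Suárez-Vega R., Santos-Peñate D.R. and Dorta-González P. (2014). Location and Quality Selection for New Facilities on a Network Market. *Annals of Regional Science* 52, 537-560.
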